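\documentclass{article}
\usepackage[english]{babel}
\usepackage[a4paper]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm}
\parskip=\smallskipamount

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\w}{{\bm w}}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\im}{\mathrm i}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Near-Quadratic Streaming Lower Bounds for Exact Spectral Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed damping factor, $h$ bits of PageRank can be computed in $O(h)$
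passes over the arcs of a graph, but an approximation does not tell whether two
scores are equal. We show that a randomized algorithm making $p$ passes with $S$
bits of memory over an unweighted directed graph with $n$ nodes needs, in the
worst case, $pS=\Omega(n^2/\log n)$ to decide whether two given nodes have the
same PageRank, or which of two distinct scores is larger. This holds for every
damping factor, for Katz's index and for the dominant eigenvector, even if the
arcs are sorted. On simple undirected graphs, with edges in adversarial order
and a fixed rational damping factor, we obtain $pS=\Omega(n^2/\log^3 n)$ for
PageRank. Then, we show that for a fixed rational damping factor the whole
PageRank ranking can be computed in $O(n\log n)$ passes with $O(n\log n)$ bits.
Thus, with a constant number of words per node the exact ranking takes $n$
passes, up to polylogarithmic factors.
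\end{abstract}

\section{Introduction}

We want to know how many times a graph must be read to obtain its \emph{exact
spectral ranking}, that is, the order of its nodes by PageRank~\cite{PBMW} or by
Katz's index~\cite{Kat}, ties included. The arcs can only be scanned
sequentially, and the memory may hold a few numbers per node, but not the graph.

Both scores solve a system $(sI-A)\x=\bm b$ with $A$ nonnegative and
$s>\rho(A)$, so $sI-A$ is a nonsingular M-matrix~\cite{BP}. Vigna~\cite{Vig}
studied such systems in precisely this setting, and showed how to certify the
supremum norm of the error of Gauss--Seidel-like iterations by means of a
\emph{$\sigma$-suitable} vector, that is, a $\w>0$ with $A\w\leq\sigma\w$. His
purpose was to compare rankings using Kendall's $\tau$~\cite{Ken}. This index
sees only the signs of differences, so a tie broken by numerical noise weighs as
much as a real difference~\cite{BPSV}. A certified error makes it possible to
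round the scores and remove most of the noise. It leaves open whether \emph{all}
of it can be removed at a comparable cost.

Note that the existence of exponentially close scores does not settle the
question. Two long paths produce such scores, yet they fit in memory. Nor is an
algorithm bound to approximate anything: it might compute modulo a prime, look
for symmetries, or sample. A negative answer has to cover all these
possibilities.

The algorithmic literature is mostly about approximation. Das Sarma, Gollapudi
and Panigrahy~\cite{DGP} estimate PageRank on streams by sampling random walks.
With random access to the matrix, there are solvers for M-matrices whose running
time is nearly linear, with a polylogarithmic dependence on accuracy and
conditioning~\cite{AJSS,LST}. For symmetric diagonally dominant M-matrices one
can even bound the relative error of every component~\cite{FGY}. None of these
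guarantees determines the sign of the difference of two components. Lower bounds
on passes are known for other graph problems (see, e.g.,~\cite{GO,ACK}), but we
are aware of no polynomial one for comparing spectral scores.

The closest results come from communication complexity. Chu and
Schnitger~\cite{CS} proved a quadratic deterministic bound for the singularity of
integer matrices. Over finite fields there are quadratic randomized bounds for
singularity~\cite{SW}, for approximating the rank~\cite{SS}, and for deciding
whether a component of the solution of a linear system is zero~\cite{LSWW}.
Singularity over the integers is the subject of a recent paper by
Wang~\cite{Wang}, and we claim no novelty for that problem. In all these works
the matrix is arbitrary. The matrix defining PageRank with damping factor
$\alpha<1$, instead, comes from an unweighted graph, is strictly diagonally
dominant, and has $\ell_1$ condition number at most $(1+\alpha)/(1-\alpha)$.

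In this paper, we show that these properties are of almost no help. Our main
result is Theorem~\ref{teo:directed}: for every damping factor, deciding a single
tie or a single comparison on directed graphs with $n$ nodes, using $p$ passes
and $S$ bits, requires $pS=\Omega(n^2/\log n)$. The same graphs are hard for
Katz's index and for the dominant eigenvector. Theorem~\ref{teo:undirected} gives
$pS=\Omega(n^2/\log^3n)$ for PageRank on simple undirected graphs, when $\alpha$
is a fixed rational and the order of the edges is adversarial. For a fixed
rational $\alpha<1$ these bounds are tight up to polylogarithmic factors: for the
whole ranking when $S=\Theta(n\log n)$ (Theorem~\ref{teo:ranking}), and for ties
at every larger memory size up to $n^2$ (Theorem~\ref{teo:ties}).

Three consequences, all for directed graphs, concern directly the problems
of~\cite{Vig}. For fixed $\alpha<1$ and $O(n\log n)$ bits of memory, $h$ bits of
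PageRank cost $\Omega(h/\log^2n)$ passes for $h$ between a multiple of $\log n$
and $n$; in this range, geometric convergence is nearly optimal among \emph{all}
streaming algorithms (Corollary~\ref{cor:precision}). The bound
$\Omega(n^2/\log n)$ applies to telling whether Kendall's $\tau$ between indegree
and PageRank is close to $1$ or close to $-1$ (Corollary~\ref{cor:tau}). It also
applies to deciding whether a $\sigma$-suitable vector exists
(Corollary~\ref{cor:suitable}).

The proofs rest on a match between two triangular structures. A corner of the
inverse of a Hessenberg matrix vanishes exactly when a subdiagonal entry does,
whatever lies above. On the other hand, the direct-sum argument of Barak,
Braverman, Chen and Rao~\cite{BBCR} (see also~\cite{BJKS}) isolates one of many
instances by revealing the later inputs of one player and the earlier inputs of
the other. We observe that this conditioning also separates all the constraints
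that make a product of two matrices triangular. A single tie can thus depend on
$\Theta(n/\log n)$ inner products, each costing $\Omega(n)$ bits.

\section{Streaming and spectral rankings}
\label{sec:model}

Graphs are unweighted and \emph{simple}, that is, without loops or parallel arcs,
and we identify a graph $G$ with its adjacency matrix. Let $P$ be obtained from
$G$ by normalizing the nonnull rows and replacing the null rows with the uniform
distribution. \emph{PageRank} with damping factor $0<\alpha<1$ is the probability
vector satisfying
\begin{equation}
\label{eq:pr}
\bm r=\alpha P^T\bm r+\frac{1-\alpha}n\1 .
\end{equation}
For strongly connected graphs we allow also $\alpha=1$. \emph{Katz's index} with
attenuation $0<\beta<1/\rho(G)$ is $(I-\beta G^T)^{-1}\1$.

If $G$ is strongly connected and \emph{outregular}, with all outdegrees equal to
$\Delta$, then $\rho(G)=\Delta$ and $P=G/\Delta$. In this case $\bm r$ is
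proportional to Katz's index with $\beta=\alpha/\Delta$ for $\alpha<1$, and it is
the left dominant eigenvector for $\alpha=1$. A lower bound on such graphs that
holds for all $\alpha$ thus covers the three rankings.

A \emph{streaming algorithm} reads the list of the arcs (or of the nonzero entries
of a matrix) $p$ times, always in the same order, and retains at most $S$ bits
between two items. Unless otherwise stated, the order is chosen by an adversary. A
randomized algorithm must be correct with probability at least $2/3$ on every
admissible input. In the lower bounds, time and random bits are free.

We use two-party protocols with public random bits. Once the random bits are
fixed, a protocol exchanging at most $K$ bits partitions the pairs of inputs into
at most $2^K$ \emph{rectangles} (Cartesian products), each accepting or rejecting.
If Alice can generate the first part of a stream and Bob the rest, they can
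simulate a streaming algorithm, and announce its answer, with at most $2pS$ bits.
Logarithms are in base two.

\section{Triangular pairs and communication}
\label{sec:pairs}

We call a vector or matrix \emph{ternary} if its entries are in $\{-1,0,1\}$. We
denote by $\mu$, for every size, the distribution under which the entries are
independent and each is the difference of two independent fair bits. The $i$-th
row of $X$ is $X_i$, and $X_{<i}$, $X_{>i}$ are the rows before and after it.

\begin{definition}
Let $\cX$ be a set of ternary $k\times d$ matrices. A pair $(X,Y)$ of ternary
$k\times d$ matrices is \emph{triangular} if $X\in\cX$, the rows of $Y$ are
pairwise orthogonal, and $X_i\cdot Y_j=0$ whenever $j<i$. We write
$\cZ_{i,\kappa}$ for the set of triangular pairs with $X_i\cdot Y_i=\kappa$ and
$X_j\cdot Y_j=0$ for all $j\neq i$. The set $\cZ_{i,0}$, which does not depend on
$i$, is denoted by $\cZ$.
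\end{definition}

The restriction to $\cX$ and the orthogonality of the rows of $Y$ will be needed
only for undirected graphs. We start with some counting, in the spirit of
Siegel's lemma.

\begin{proposition}
\label{prop:count}
The following statements hold:
\begin{enumerate}
\item\label{en:collision} if $\Phi$ is a ternary $m\times d$ matrix and $\y$ has
distribution $\mu$, then $\Pr[\Phi\y=0]\geq(d+1)^{-m}$, and
$\Pr[\Phi\y=\bm v]\leq\Pr[\Phi\y=0]$ for all $\bm v$;
\item\label{en:large} $\mu(\cZ)\geq\mu(\cX)(d+1)^{-k^2}$;
\item\label{en:mode} $\mu(\cZ_{i,\kappa})\leq\mu(\cZ)$ for all $i$ and $\kappa$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\pi$ be the distribution of $\Phi\bm u$ for $\bm u$ uniform in $\{0,1\}^d$.
It is supported on at most $(d+1)^m$ points, and
$\Pr[\Phi\y=\bm v]=\sum_{\bm a}\pi(\bm a)\pi(\bm a-\bm v)$. Both parts of the
first claim follow from the Cauchy--Schwarz inequality.

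For the second claim, fix $X\in\cX$ and draw the rows of $Y$ in order: $Y_j$ must
be orthogonal to the $k$ vectors $Y_1,\dots,Y_{j-1},X_j,\dots,X_k$.

For the third claim, fix everything except $Y_i$. The conditions not involving
$Y_i$ are the same for the two sets. The others have the form $\Phi Y_i^T=\bm v$
and $\Phi Y_i^T=0$, respectively, with the same $\Phi$.
\end{proof}

The next theorem combines the conditioning of~\cite{BBCR} with the usual spectral
estimate of the discrepancy of inner products~\cite{CG}.

\begin{theorem}
\label{teo:comm}
There are absolute constants $0<\epsilon<1$ and $d_0$ with the following
property. Let $d\geq d_0$, $1\leq k\leq\epsilon d/\log(d+1)$,
$\mu(\cX)\geq2^{-\epsilon kd}$ and $\gamma\in\{1,2\}$. Give $X$ to Alice and $Y$
to Bob. A protocol that accepts every pair in $\cZ$ with probability at least
$2/3$, and every pair in $\bigcup_i\cZ_{i,\gamma}$ with probability at most
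$1/3$, exchanges more than $\epsilon kd$ bits in the worst case.
\end{theorem}
\begin{proof}
Suppose that $\epsilon kd$ bits are sufficient; the constants will be chosen at
the end. Extend the protocol arbitrarily to all ternary pairs. Let $\xi$ be its
random bits, and let $R$ be the rectangle containing $(X,Y)$. We write $\Pr_\mu$
for probabilities when $(X,Y)$ has distribution $\mu$ and is independent of
$\xi$. All other probabilities and expectations are conditioned on
$(X,Y)\in\cZ$.

\emph{Choosing a row.} For a random ternary array $Z$ and a random variable $V$,
let
\[
\cD(Z\mid V)=\E\log\frac{\Pr[Z\mid V]}{\mu(Z)}\geq0
\]
be the average Kullback--Leibler divergence from $\mu$ of the conditional
distribution of $Z$. Since $\mu$ is a product,
$\cD(Z,Z'\mid V)=\cD(Z\mid V)+\cD(Z'\mid Z,V)$. Moreover, conditioning on a
further variable $V'$ increases $\cD(Z\mid V)$ by the mutual information
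$I(Z;V'\mid V)$. By Proposition~\ref{prop:count}.\ref{en:large},
\[
\cD(X,Y\mid\xi,R)=\log\frac1{\mu(\cZ)}+I(X,Y;R\mid\xi)
\leq\epsilon kd+k^2\log(d+1)+\epsilon kd\leq3\epsilon kd .
\]
Let $V_i=(\xi,R,X_{>i},Y_{<i})$. Then
\begin{align*}
\sum_i\cD(X_i,Y_i\mid V_i)
&\leq\sum_i\cD(Y_i\mid Y_{<i},X,\xi,R)+\sum_i\cD(X_i\mid X_{>i},Y,\xi,R)\\
&=\cD(Y\mid X,\xi,R)+\cD(X\mid Y,\xi,R)\leq6\epsilon kd .
\end{align*}
We fix an $\ell$ such that $\cD(X_\ell,Y_\ell\mid V_\ell)\leq6\epsilon d$, and
write $V$ for $V_\ell$.

\emph{Separating the players.} Let $v$ be a value of $V$ with $\Pr[V=v]>0$. Once
$\xi$, $X_{>\ell}$ and $Y_{<\ell}$ are fixed as in $v$, the free variables are
$X_{\leq\ell}$ and $Y_{\geq\ell}$. A constraint $X_i\cdot Y_j=0$ with $j\leq i$
and $(i,j)\neq(\ell,\ell)$ has $j<\ell$ or $i>\ell$, so it involves the free
variables of at most one player. The same is true of membership in $\cX$, of the
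orthogonality of the rows of $Y$, and of membership in either side of the
rectangle specified by $v$. Hence, there are nonnegative functions $f_v$, $g_v$
such that for all ternary $\x$, $\y$
\begin{equation}
\label{eq:product}
\frac{\Pr_\mu\bigl[V=v,\ X_\ell=\x,\ Y_\ell=\y,\
(X,Y)\in\cZ_{\ell,\x\cdot\y}\bigr]}{\mu(\cZ)}
=\Pr[V=v]\,\mu(\x)\mu(\y)f_v(\x)g_v(\y).
\end{equation}
When $\x\cdot\y=0$, the left side is $\Pr[V=v,\ X_\ell=\x,\ Y_\ell=\y]$. Thus,
$\log\bigl(f_V(X_\ell)g_V(Y_\ell)\bigr)$ has expectation
$\cD(X_\ell,Y_\ell\mid V)\leq6\epsilon d$. Its negative part has expectation at
most one, because $-t\log t\leq1$ for $0<t\leq1$. Let $B=2^{100\epsilon d}$. If
$\epsilon d\geq1$, Markov's inequality gives
\begin{equation}
\label{eq:markov}
\Pr\bigl[f_V(X_\ell)g_V(Y_\ell)>B\bigr]\leq
\frac{6\epsilon d+1}{100\epsilon d}\leq\frac1{10}.
\end{equation}

\emph{Truncating.} Let $\psi_v(\x,\y)=0$ if $f_v(\x)g_v(\y)=0$, and otherwise let
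\[
\psi_v(\x,\y)=B\min\{t,1/t\},\qquad\text{where }t=f_v(\x)g_v(\y)/B .
\]
We have $0\leq\psi_v(\x,\y)\leq f_v(\x)g_v(\y)$, with equality on the right
whenever $f_v(\x)g_v(\y)\leq B$. For every integer $\kappa$, define
\[
q(\kappa)=\sum_{v\text{ accepting}}\Pr[V=v]
\sum_{\x\cdot\y=\kappa}\mu(\x)\mu(\y)\psi_v(\x,\y).
\]
By~(\ref{eq:product}), $q(\kappa)$ is at most
$\Pr_\mu[(X,Y)\in\cZ_{\ell,\kappa}\text{ and the protocol accepts}]/\mu(\cZ)$.
Proposition~\ref{prop:count}.\ref{en:mode} then yields $0\leq q(\kappa)\leq1$ for
all $\kappa$, and $q(\gamma)\leq1/3$. By~(\ref{eq:markov}),
$q(0)\geq2/3-1/10$. Thus,
\begin{equation}
\label{eq:jump}
q(0)-q(\gamma)>\frac15 .
\end{equation}

\emph{Smoothness of $q$.} Let $N(\theta)$ be the spectral norm of the $3\times3$
matrix with entries $\sqrt{\mu(a)\mu(b)}\,e^{\im\theta ab}$, where
$a,b\in\{-1,0,1\}$. This matrix has Frobenius norm one. For $0<|\theta|\leq\pi$
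its minor on $a,b\in\{0,1\}$ is not zero, so its rank is at least two and
$N(\theta)<1$. Taking the $d$-th Kronecker power, we see that
\[
\Bigl|\sum_{\x,\y}\mu(\x)\mu(\y)f(\x)g(\y)e^{\im\theta\,\x\cdot\y}\Bigr|
\leq N(\theta)^d
\]
for all complex functions $f$, $g$ of modulus at most one. The characteristic
function of the Cauchy distribution gives
\[
\min\{t,1/t\}=e^{-|\ln t|}
=\int_{-\infty}^{\infty}\frac{t^{\im u}}{\pi(1+u^2)}\,du ,
\]
so $\psi_v/B$ is an average of products $f(\x)g(\y)$ of such functions (we let
them vanish where $f_v$ or $g_v$ does). Therefore
$\hat q(\theta)=\sum_\kappa q(\kappa)e^{\im\kappa\theta}$ satisfies
$|\hat q(\theta)|\leq BN(\theta)^d$.

Given $0<\theta_0<1$, let $\chi$ be the function on $[-\pi,\pi]$ that is one for
$|\theta|\leq\theta_0$, zero for $|\theta|\geq2\theta_0$, and linear in between.
Expand
\[
F(\theta)=\bigl(1-e^{-\im\gamma\theta}\bigr)\chi(\theta)
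=\sum_\kappa F_\kappa e^{-\im\kappa\theta}.
\]
The function $F$ is $6$-Lipschitz and vanishes outside an interval of length
$4\theta_0$. Hence, $F_0=O(\theta_0)$, and
$\sum_\kappa\kappa^2|F_\kappa|^2=O(\theta_0)$ by Parseval's identity. By the
Cauchy--Schwarz inequality, $\sum_\kappa|F_\kappa|=O\bigl(\sqrt{\theta_0}\bigr)$.
We fix $\theta_0$ so that this sum is at most $1/10$ for both values of $\gamma$,
and we let $N_0<1$ be the maximum of $N(\theta)$ for
$\theta_0\leq|\theta|\leq\pi$. Then
\[
q(0)-q(\gamma)=\sum_\kappa F_\kappa q(\kappa)
+\frac1{2\pi}\int_{-\pi}^{\pi}\hat q(\theta)
\bigl(1-e^{-\im\gamma\theta}\bigr)\bigl(1-\chi(\theta)\bigr)\,d\theta ,
\]
and the right side has modulus at most
$1/10+2\bigl(2^{100\epsilon}N_0\bigr)^d$. Since $N_0$ is an absolute constant, we
can choose $\epsilon$ so that $2^{100\epsilon}N_0<1$. For sufficiently large $d$
this contradicts~(\ref{eq:jump}).
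\end{proof}

From now on, $\epsilon$ denotes the constant of Theorem~\ref{teo:comm}.

\section{Directed graphs}
\label{sec:directed}

For a triangular pair the matrix $T=I-XY^T$ is upper triangular. Its determinant
is $1$ on $\cZ$, $0$ on $\cZ_{i,1}$ and $-1$ on $\cZ_{i,2}$. We now turn this
determinant into a difference of scores, using at first arcs with signs. Let
$X'=[\,-X\;\;I\,]$ and $Y'=[\,Y\;\;I\,]$, so that $T=X'Y'^T$.

\begin{definition}
The \emph{signed graph} of $(X,Y)$ has the $\nu=d+3k+1$ nodes $z_0,\dots,z_k$,
$m_1,\dots,m_{d+k}$ and $u_1,\dots,u_k$. For $1\leq i,j\leq k$ and
$1\leq c\leq d+k$, it has an arc $z_{j-1}\to m_c$ with sign $Y'_{jc}$, an arc
$m_c\to u_i$ with sign $X'_{ic}$, and a positive arc $u_i\to z_i$; sign zero
means that the arc is absent. We let $C_{vv'}$ be the sign of the arc $v'\to v$.
\end{definition}

\begin{proposition}
\label{prop:corner}
If $(X,Y)$ is triangular and $0<\beta\leq1/(2\nu)$, there is a
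$0<\phi\leq2^{k+1}$ such that
\[
\bigl((I-\beta C)^{-1}\bigr)_{z_kz_0}=\frac{\beta^{3k}\det T}{\phi}.
\]
\end{proposition}
\begin{proof}
Since $\|\beta C\|_1\leq1/2$, the inverse is the sum of the Neumann series. A walk
starting from a $z$-node is at a $z$-node exactly at every third step. The entry
is therefore $\bigl((I-\beta^3H)^{-1}\bigr)_{k0}$, where $H$ is the restriction of
$C^3$ to the $z$-nodes, indexed by $0,\dots,k$. We have $H_{i,j-1}=T_{ij}$ for
$1\leq i,j\leq k$.

Deleting row $0$ and column $k$ from $I-\beta^3H$ leaves an upper triangular
matrix with diagonal entries $-\beta^3T_{ii}$. Cramer's rule gives the formula,
with $\phi=\det(I-\beta^3H)$. The real matrix $\beta^3H$ has norm smaller than
one, so $0<\phi\leq2^{k+1}$.
\end{proof}

We eliminate the signs by the standard doubling trick~\cite{Gre}. Every node $v$
is replaced by two \emph{twins} $v^+$ and $v^-$. A positive arc $u\to v$ becomes
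$u^+\to v^+$ and $u^-\to v^-$, and a negative one becomes $u^+\to v^-$ and
$u^-\to v^+$. We add a node $o$ with an arc to $z_0^+$, and we call these
$\Delta=2\nu+1$ nodes the \emph{core}.

Then, we add a \emph{pool} of $\Delta+1$ nodes, each pointing to the whole core.
The node $z_k^-$, which has no successors so far, gets arcs to the last $\Delta$
nodes of the pool. Every other core node gets arcs to the first nodes of the
pool, until its outdegree is $\Delta$. The resulting graph $G(X,Y)$ has $4\nu+3$
nodes, and it is simple and outregular. It is strongly connected, because every
core node has a successor in the pool, and every pool node is a successor of
$z_k^+$ or $z_k^-$.

\begin{proposition}
\label{prop:sign}
Let $(X,Y)$ be triangular, and let $\bm r$ be the PageRank of $G(X,Y)$ with
damping factor $0<\alpha\leq1$. Then, with $\beta=\alpha/\Delta$ and $\phi$ as
above,
\begin{equation}
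\label{eq:gap}
r_{z_k^+}-r_{z_k^-}=\frac{r_o\,\beta^{3k+1}}{\phi}\det T .
\end{equation}
In particular, the difference has the sign of $\det T$.
\end{proposition}
\begin{proof}
Let $\delta_v=r_{v^+}-r_{v^-}$, and subtract the equations~(\ref{eq:pr}) of two
twins. The constant terms and the contributions of the pool cancel, leaving
$\bm\delta=\beta C\bm\delta+\beta r_o\bm e_{z_0}$. Now apply
Proposition~\ref{prop:corner}, and note that $r_o>0$.
\end{proof}

\begin{theorem}
\label{teo:directed}
Let $0<\alpha\leq1$, possibly depending on the number of nodes. Consider a
randomized streaming algorithm that receives two nodes and the arcs of a simple,
strongly connected, outregular graph with at most $n$ nodes, and solves either of
the following problems:
\begin{enumerate}
\item deciding whether the two nodes have the same PageRank;
\item deciding which has the larger PageRank, given that they are not tied.
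\end{enumerate}
Then $pS=\Omega(n^2/\log n)$, with a constant independent of $\alpha$. This is
true even if the arcs are sorted by source, or if they are sorted by target. The
same bound holds for Katz's index, with any admissible attenuation, and for the
left dominant eigenvector.
\end{theorem}
\begin{proof}
Let $d=\lfloor(n-7)/16\rfloor$ and $k\leq\epsilon d/\log(d+1)$, so $G(X,Y)$ has
at most $n$ nodes, and let $\cX$ contain all ternary matrices. The players first
exchange the number of nonzero entries in each column of $X$ and in each row of
$Y$. This takes $O(d\log(k+1)+k\log d)$ bits, which is at most $\epsilon kd/2$
when $k$ is at least some absolute constant $k_0$. Now both know all arcs
involving the pool.

Alice knows the successors of the twins of the $m$-nodes, and Bob those of all
other nodes. Alice knows the predecessors of the twins of the $u$-nodes, and Bob
those of all other nodes. In either case, if we number Alice's nodes first she can
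generate an initial part of the sorted stream, and Bob the rest.

The players run the algorithm on $z_k^+$ and $z_k^-$. By
Proposition~\ref{prop:sign}, the first problem separates $\cZ$ from
$\bigcup_i\cZ_{i,1}$, and the second one separates $\cZ$ from
$\bigcup_i\cZ_{i,2}$. Theorem~\ref{teo:comm} gives
\begin{equation}
\label{eq:ps}
pS\geq\epsilon kd/4\qquad\text{for }k_0\leq k\leq\epsilon d/\log(d+1),
\end{equation}
and we take the largest $k$. The last statement follows from the discussion of
outregular graphs in Section~\ref{sec:model}.
\end{proof}

Smaller values of $k$ give larger gaps, and thus a bound for approximate
computations.

\begin{corollary}
\label{cor:precision}
For every fixed $0<\alpha<1$ there is a $c$ with the following property. If
$c\log n\leq h\leq n$, the second problem of Theorem~\ref{teo:directed} requires
$pS=\Omega(nh/\log n)$ even when the two PageRank scores are guaranteed to differ
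by at least $2^{-h}$. In particular, the bound applies to computing two given
scores with absolute error smaller than $2^{-h-1}$.
\end{corollary}
\begin{proof}
Since $r_o\geq(1-\alpha)/n$ and $\beta\geq\alpha/n$, when $\det T=\pm1$ the
difference~(\ref{eq:gap}) has modulus at least $n^{-c'k}$, with $c'$ depending
only on $\alpha$. Let $c=c'k_0$, and use~(\ref{eq:ps}) with the largest admissible
$k\leq h/(c'\log n)$.
\end{proof}

\section{Undirected graphs}
\label{sec:undirected}

In an undirected graph scores flow both ways, and a symmetric Hessenberg matrix
is just tridiagonal. To recover a direction, we will make the symmetric system
coincide with the weighted \emph{normal equations} of a directed one. These
contain the inner products of the columns of $C$, which cannot in general be
represented by unweighted edges. We thus need orthogonal columns. The rows of $Y$
are already orthogonal, and the freedom in the choice of $\cX$ takes care of $X$.

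\begin{proposition}
\label{prop:complete}
Let $t$ be a multiple of $k$. Let $\cX$ be the set of matrices formed by the first
$k$ rows of a ternary $t\times d$ matrix with pairwise orthogonal (possibly null)
columns. Then $\mu(\cX)\geq(t+1)^{-d^2k/t}$.
\end{proposition}
\begin{proof}
Draw a $t\times d$ matrix column by column. By
Proposition~\ref{prop:count}.\ref{en:collision}, its columns are orthogonal with
probability at least $(t+1)^{-d^2}$. In that case each of its $t/k$ consecutive
blocks of $k$ rows is in $\cX$, as permuting the rows preserves orthogonality.
The blocks are independent, so $\mu(\cX)^{t/k}\geq(t+1)^{-d^2}$.
\end{proof}

\begin{theorem}
\label{teo:undirected}
Fix a rational $0<\alpha<1$. On simple connected undirected graphs with at most
$n$ nodes, whose edges are given in adversarial order, both PageRank problems of
Theorem~\ref{teo:directed} require $pS=\Omega(n^2/\log^3n)$.
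\end{theorem}
\begin{proof}
Write $\alpha=a/b$ with $a$, $b$ positive integers. Let $d$ be large, let
$k=\lfloor\epsilon d/\log(d+1)\rfloor$, and choose a multiple $t=O(d\log d)$ of
$k$ such that $d\log(t+1)\leq\epsilon t$. The set $\cX$ of
Proposition~\ref{prop:complete} satisfies the hypothesis of
Theorem~\ref{teo:comm}. Let $(X,Y)$ be a triangular pair. We call \emph{old} the
$\nu$ nodes of its signed graph, which we now extend with nodes having no
successors.

\emph{Orthogonal columns.} Alice chooses a ternary $t\times d$ matrix $\tilde X$
with orthogonal columns whose first rows form $X$. Let $J$ be the $t\times k$
matrix made of the identity followed by null rows. The matrix
\[
X''=\begin{pmatrix}-\tilde X&J\\ \tilde X&J\end{pmatrix}
\]
has orthogonal columns, and its first $k$ rows form $X'$. We add nodes
$u_{k+1},\dots,u_{2t}$, with arcs $m_c\to u_i$ of sign $X''_{ic}$.

\emph{Weights.} Let $L$ be the smallest power of two that is at least
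$2(\nu+2t)$. All nodes introduced so far have weight $\lambda_v=L$. If an old node
$v$ has $c_v$ successors, we give it positive arcs to some new private
\emph{leaves}: one of weight $L/2^j$ for each term $2^j$ in the binary expansion
of $L-c_v$, and $b^2-1$ more of weight one. All weights are positive integers, and
for every old node
\[
\sum_{v\to v'}\frac1{\lambda_{v'}}=\frac{c_v}L+\frac{L-c_v}L+b^2-1=b^2 .
\]

Let $\tilde C$ be the matrix of the extended signed graph, and let $\Lambda$ be
the diagonal matrix of the weights. The columns of $\tilde C$ are pairwise
orthogonal. Indeed, only two $z$-nodes or two $m$-nodes can share a successor, and
both the rows of $Y'$ and the columns of $X''$ are orthogonal. Every shared
successor has weight $L$, so $\tilde C^T\Lambda^{-1}\tilde C$ is diagonal, too.
Hence,
\begin{equation}
\label{eq:normal}
\bigl(\Lambda-\alpha\tilde C\bigr)^T\Lambda^{-1}\bigl(\Lambda-\alpha\tilde C\bigr)
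=D-\alpha\bigl(\tilde C+\tilde C^T\bigr),
\end{equation}
where $D$ is diagonal, with \emph{integer} entries $D_v=L+a^2$ on old nodes and
$D_v=\lambda_v$ on the others. A leaf is incident to one arc. Any other node is
incident to at most $L/2+\log L+b^2<L$ arcs.

\emph{The graph.} Replace nodes with twins as in Section~\ref{sec:directed}, and
forget the directions. The result is simple, as the signed graph has no cycles of
length two. Add a pool forming a clique on $L+a^2$ nodes, and join both twins of
each $v$ to the first nodes of the pool until their degree is $D_v$. Finally, add
a second clique on $Q+1$ nodes, where
$Q=\lceil(D_{z_0}+1)/(1-\alpha)^2\rceil$, and join one of its nodes, $o$, to
$z_0^-$. The graph is connected and has $n'=O(d\log d)$ nodes.

\emph{The scores.} Let $\bm r$ be its PageRank and let $x_v=n'r_v/\deg v$.
Equation~(\ref{eq:pr}) becomes
\begin{equation}
\label{eq:und}
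x_v\deg v=1-\alpha+\alpha\sum_{v'\text{ adjacent to }v}x_{v'} .
\end{equation}
Looking at a largest component, we see that $\x\leq\1$. If $x^*$ is the largest
component on the second clique, then $Qx^*\leq1-\alpha+\alpha(Qx^*+1)$. So
\[
x_o\leq x^*\leq\frac1{(1-\alpha)Q}\leq\frac{1-\alpha}{D_{z_0}+1}\leq x_{z_0^-},
\]
and $\eta=x_{z_0^-}-\alpha x_o$ is positive.

Let $\delta_v=x_{v^+}-x_{v^-}$. Twins have the same neighbors in the pool, so
subtracting their equations~(\ref{eq:und}) gives
\[
\bigl(D-\alpha(\tilde C+\tilde C^T)\bigr)\bm\delta=\eta\,\bm e_{z_0}.
\]
The matrix $\Lambda-\alpha\tilde C$ is block triangular, with the block
$LI-\alpha C$ on old nodes and a positive diagonal block on the others, so it is
invertible. As $z_0$ has no predecessors,
$(\Lambda-\alpha\tilde C)^T\Lambda^{-1}\bm e_{z_0}=\bm e_{z_0}$.
By~(\ref{eq:normal}) we conclude that
$(\Lambda-\alpha\tilde C)\bm\delta=\eta\,\bm e_{z_0}$. On old nodes, then,
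$\bm\delta$ is equal to $\eta(LI-\alpha C)^{-1}\bm e_{z_0}$. By
Proposition~\ref{prop:corner} with $\beta=\alpha/L$, the component $\delta_{z_k}$
has the sign of $\det T$. So does $r_{z_k^+}-r_{z_k^-}$, since the two nodes have
the same degree.

\emph{The protocol.} With $O(d\log^2d)=o(kd)$ bits the players exchange the
indegrees and outdegrees of the $z$-, $m$- and $u$-nodes. Then both know the whole
graph, except for the edges between $m$- and $u$-nodes, known to Alice, and those
between $z$- and $m$-nodes, known to Bob. They can simulate the algorithm, and
Theorem~\ref{teo:comm} gives $pS=\Omega(kd)=\Omega(d^2/\log d)$. We can take
$d=\Theta(n/\log n)$.
\end{proof}

\section{Computing the exact ranking}
\label{sec:upper}

We turn to upper bounds. Distinct scores can be separated using $O(n\log n)$ bits
of precision, but we cannot store that many bits for each node. We generate the
bits a few at a time, keeping an exact integer residual as in symbolic--numeric
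iterative refinement~\cite{Wan}, and we discard them as soon as they have been
used to refine the ranking. As in~\cite{Vig}, the error is controlled in the norm
$\|\x\|^\w_\infty=\max_i|x_i|/w_i$ of a suitable vector.

\begin{theorem}
\label{teo:ranking}
Let $D$ be a diagonal $n\times n$ matrix with positive integer diagonal, $A$ a
nonnegative integer matrix, and $\bm b$, $\bm c$ integer vectors. Suppose we are
given $0<\sigma<1$ and an integer $U\geq\max\{n,2/(1-\sigma)\}$ such that all
entries have modulus at most $U$, and $D^{-1}A$ has a $\sigma$-suitable vector
$\w$ with $\1\leq\w\leq U\1$. Let $\bar\x=(D-A)^{-1}\bm b$. Then the ranking of the
scores $c_i\bar x_i$, ties included, can be computed deterministically in
$O\bigl(n\log U/(1-\sigma)\bigr)$ passes with $O(n\log U)$ bits. The vector $\w$
need not be known.
\end{theorem}
\begin{proof}
We keep $D$ and $\bm c$ in memory. Consider integer vectors $\y$ and $\bm e$ such
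that $(D-A)\y+\bm e=2^t\bm b$, starting from $t=0$, $\y=0$ and $\bm e=\bm b$. A
\emph{step} rounds $D^{-1}\bm e$ towards zero to an integer vector $\bm q$, adds
$\bm q$ to $\y$, and subtracts $(D-A)\bm q$ from $\bm e$. It takes one pass. The
new residual $\bm e'$ satisfies
$D^{-1}\bm e'=(D^{-1}\bm e-\bm q)+D^{-1}A\bm q$, so
\[
\bigl\|D^{-1}\bm e'\bigr\|^\w_\infty\leq1+\sigma\bigl\|D^{-1}\bm e\bigr\|^\w_\infty .
\]
A \emph{round} increments $t$, doubles $\y$ and $\bm e$, and performs
$\lceil2/(1-\sigma)\rceil$ steps. Suppose that $\|D^{-1}\bm e\|^\w_\infty\leq U$
before a round, as is true initially. Then the norm is at most $2U$ during the
round, and at most $2U/4+1/(1-\sigma)\leq U$ at its end. Thus, $\bm e$ and $\bm q$
always fit in $O(n\log U)$ bits. Since
$2^t\bar\x-\y=(I-D^{-1}A)^{-1}D^{-1}\bm e$, after each round
\[
\bigl|2^tc_i\bar x_i-c_iy_i\bigr|\leq U^4\qquad\text{for all }i .
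\]

We do not store $\y$. We maintain instead an ordered partition of the indices,
initially with one block. For each $i$ we store the difference between $c_iy_i$
and a reference value common to its block; the reference is doubled together with
$\y$, and is never stored. After each round we sort every block, split it wherever
two consecutive values differ by more than $2U^4$, and take as reference the
minimum of each new block. By the last inequality, all scores above a split are
strictly larger than all scores below it. The stored differences are now at most
$2nU^4$, and they remain polynomial in $U$ during the next round.

Two scores in the same block after round $t$ differ by at most $2nU^4/2^t$. All
scores are integer multiples of $1/\det(D-A)$, and
$|\det(D-A)|\leq(nU)^n\leq U^{2n}$. After $O(n\log U)$ rounds, then, the blocks
are exactly the classes of tied indices.
\end{proof}

If we only want the ties, we can compute modulo a prime. The block Krylov
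factorization of Eberly, Giesbrecht, Giorgi, Storjohann and Villard~\cite{EGGSV}
then makes it possible to trade memory for passes, with no assumption on suitable
vectors.

\begin{theorem}
\label{teo:ties}
Let $M$ be a nonsingular $n\times n$ M-matrix and let $\bar\x=M^{-1}\bm b$, where
$M$, $\bm b$ and $\bm c$ have integer entries of modulus $n^{O(1)}$. For every
integer $1\leq g\leq n$, a randomized algorithm finds the classes of indices with
equal score $c_i\bar x_i$ in $O(n/g)$ passes with $O(ng\log n)$ bits.
\end{theorem}
\begin{proof}
Padding $M$ with an identity block, we can assume $n=gm$. Choose a random prime
$q$ between $n^5$ and $2n^5$. Consider the leading principal minors of $M$, which
are positive~\cite{BP}, and the nonzero integers of the form
$(c_i\bar x_i-c_j\bar x_j)\det M$. They have modulus $n^{O(n)}$, and so $O(n^3)$
prime factors in that range altogether. With probability $1-o(1)$, $q$ divides
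none of them, and it is sufficient to solve the system in $\mathbb F_q$.

Choose uniformly over $\mathbb F_q$ a diagonal matrix $\Theta$ and two $n\times g$
matrices $V$, $V'$. Let $B=\Theta M$ and
\[
K=\bigl[\,V\;\;BV\;\cdots\;B^{m-1}V\,\bigr],\quad
K'=\bigl[\,V'\;\;B^TV'\;\cdots\;(B^T)^{m-1}V'\,\bigr],\quad Z=K'^TBK .
\]
We claim that $\det Z$, which has degree $O(n^2)$ in the random entries, is not the
zero polynomial. By a lemma of Wiedemann~\cite{Wie}, if the leading principal
minors of $M$ are nonzero, then the discriminant of the characteristic polynomial
of $\Theta M$ is a nonzero polynomial in the entries of $\Theta$. Over the
algebraic closure we can thus make $B$ invertible with distinct eigenvalues. Then
$B$ has a cyclic vector $\bm v$, and
$V=[\,\bm v\;\;B^m\bm v\;\cdots\;B^{(g-1)m}\bm v\,]$ makes $K$ invertible. The same
argument applies to $K'$, which proves the claim.

By the Schwartz--Zippel lemma, $Z$ is invertible with probability $1-o(1)$, and
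then $\bar\x=KZ^{-1}K'^T\Theta\bm b$. The matrix $Z$ is determined by the $2m-1$
blocks $V'^TB^jV$, $1\leq j<2m$, which take $O(m)$ passes to compute and $O(ng)$
field elements to store. Multiplying a vector by $K'^T$, or by $K$ using Horner's
rule, takes $O(m)$ passes. The system with matrix $Z$ is solved in memory by
Wiedemann's algorithm~\cite{Wie}, which needs only products of $Z$ with a vector
and $O(n)$ further field elements.
\end{proof}

\section{Practical issues}

Our hard graphs are dense and artificial, and we make no claim that real-world
graphs resemble them. In terms of the number $m$ of arcs,
Theorem~\ref{teo:directed} with $n=\lfloor\sqrt m\rfloor$ gives
$pS=\Omega(m/\log m)$. For an algorithm using $O(\log n)$ bits per node, this is
informative only when the average degree is well above $\log^2n$.

The procedure of Theorem~\ref{teo:ranking} can be stopped at any time. The order
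between different blocks is always correct, and after $h+O(\log U)$ rounds all
scores differing by at least $2^{-h}$ are in different blocks. The full number of
rounds is needed only to certify that the remaining blocks are ties.

\section{Examples}

\subsection{PageRank and Katz's index}

Fix a rational $\alpha=a/b<1$. Let $c_i$ be the outdegree of node $i$, or one if
the outdegree is zero, and let $D=b\Diag(\bm c)$, $A=aG^T$ and $\bm b=\1$. The
scores $c_i\bar x_i$ are proportional to PageRank. Following~\cite{Vig}, let
$\sigma=(1+\alpha)/2$ and
\[
\w=D^{-1}\sum_{j\geq0}\bigl(AD^{-1}/\sigma\bigr)^j\1 .
\]
This vector is $\sigma$-suitable for $D^{-1}A$. Since $\|AD^{-1}\|_1\leq\alpha$,
the entries of $D\w$ lie between $1$ and $n/(1-\alpha/\sigma)$, so after scaling
$\w$ we can take $U=O(n^2)$.

Thus, on every graph the exact PageRank ranking can be computed in $O(n\log n)$
passes with $O(n\log n)$ bits. With the same memory, $\Omega(n/\log^2n)$ passes
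are necessary on directed graphs, and $\Omega(n/\log^4n)$ on undirected graphs.
For ties, Theorem~\ref{teo:ties} attains $pS=O(n^2\log n)$ at every larger memory
size up to $n^2$.

For Katz's index with attenuation $a/b$, where $a$ and $b$ are polynomially
bounded, we take $D=bI$, $A=aG^T$ and $\bm b=\bm c=\1$. Theorem~\ref{teo:ties}
applies whenever the attenuation is admissible. The argument above for
Theorem~\ref{teo:ranking} applies if the attenuation times the maximum outdegree
is at most a fixed $\alpha<1$.

\subsection{Kendall's $\tau$}

Kendall's $\tau$ between two score vectors $\bm r$ and $\bm s$ is the cosine of the
angle between the vectors $\bigl(\sgn(r_i-r_j)\bigr)_{i<j}$ and
$\bigl(\sgn(s_i-s_j)\bigr)_{i<j}$. One might hope that a few difficult comparisons
cannot affect it much. However, a single comparison can be propagated to almost
all pairs.

\begin{corollary}
\label{cor:tau}
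Fix $0<\alpha<1$ and $0<\eta<1$. On directed graphs with at most $n$ nodes,
deciding whether Kendall's $\tau$ between indegree and PageRank is at least
$1-\eta$ or at most $-1+\eta$, given that one of the two holds, requires
$pS=\Omega(n^2/\log n)$.
\end{corollary}
\begin{proof}
Let $J=\lceil4/\eta\rceil$, and start from a graph $G(X,Y)$ with $\det T=\pm1$ and
$n_0\geq4J^2$ nodes. For each $1\leq g\leq J$ we add a group made of $J$
\emph{hubs}, $J$ \emph{feeders} and $Jn_0$ \emph{probes}. The node $z_k^+$ points
to $g$ of the hubs and $z_k^-$ to the other $J-g$; each of these arcs replaces an
arc to the pool. Every hub points to all probes of its group. Every probe receives
arcs from $g$ feeders of its group, assigned cyclically, so that each feeder has
outdegree $gn_0$. All probes point to the first node of the pool. These changes do
not depend on $(X,Y)$, and the graph has $O(n_0)$ nodes.

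No new arc enters the core and the old outdegrees are unchanged,
so~(\ref{eq:gap}) still holds. All feeders have the same score, and their total
contribution to a probe does not depend on $g$. Hence, a probe of group $g$ has
indegree $J+g$, and its PageRank is a term independent of $g$ plus
\[
g\,\frac{\alpha\beta}{Jn_0}\bigl(r_{z_k^+}-r_{z_k^-}\bigr).
\]
The pairs of probes from different groups are thus all concordant if $\det T=1$,
and all discordant if $\det T=-1$. The other pairs are a fraction at most
$1/J+4/J^2\leq\eta/2$ of the total. The denominator of $\tau$ is at most the number
of pairs, so $\tau\det T\geq1-\eta$. We conclude as in
Theorem~\ref{teo:directed}.
\end{proof}

\subsection{Existence of a suitable vector}

The procedure given in~\cite{Vig} finds a $\sigma$-suitable vector whenever
$\sigma>\rho(A)$, but it comes with no bound on the number of iterations, and it
may fail to detect that $\sigma$ is too small. No streaming algorithm can tell the
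two cases apart quickly for all $\sigma$.

\begin{corollary}
\label{cor:suitable}
Given a strongly connected simple directed graph $G$ with at most $n$ nodes and an
integer $\sigma\neq\rho(G)$, deciding whether $G$ has a $\sigma$-suitable vector
requires $pS=\Omega(n^2/\log n)$.
\end{corollary}
\begin{proof}
Such a vector exists if and only if $\rho(G)<\sigma$. Take $G(X,Y)$ with
$\det T=\pm1$. Let $\bm r>0$ be its left dominant eigenvector, and let $v$ be the
last node of the pool. Obtain $G$ by replacing the arc $z_k^-\to v$ with
$z_k^+\to v$. This graph is still simple and strongly connected, and
\[
\bm r^TG=\Delta\bm r^T+\bigl(r_{z_k^+}-r_{z_k^-}\bigr)\bm e_v^T .
\]
Multiplying by the right dominant eigenvector $\w>0$ of $G$, we get
$(\rho(G)-\Delta)\,\bm r^T\w=\bigl(r_{z_k^+}-r_{z_k^-}\bigr)w_v$. By
Proposition~\ref{prop:sign} with $\alpha=1$, $\rho(G)-\Delta$ has the sign of
$\det T$. We set $\sigma=\Delta$ and conclude as in Theorem~\ref{teo:directed}.
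\end{proof}

\section{Conclusions}

We have determined, up to polylogarithmic factors, the worst-case cost of a
noise-free PageRank ranking for a fixed rational damping factor and a constant
number of words per node: it is $n$ passes, even on simple undirected graphs. On
directed graphs, moreover, the number of passes must grow with the number of
correct bits almost as it does for Gauss--Seidel iterations. Certifying a moderate
precision and then rounding, as proposed in~\cite{Vig}, is thus close to the best
that can be guaranteed in this model.

For ties, the tradeoff between passes and memory is nearly tight at all larger
memory sizes. For the order of distinct scores we do not know whether additional
memory helps as much as the lower bound allows. We also leave open Katz's index on
undirected graphs, and streams in random order.

\end{document}
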